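# Evaluating Almost Every Linear Dose Rule by Exploiting Continuous Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean outcome under a deterministic rule that sets $k$ continuous doses at each of $H$ stages. Existing methods either assume a model with known basis functions or smooth over the dose. We show that, for almost every rule, variation in the covariates can replace both the model and continuity in the dose. Suppose that the outcome is bounded, the propensity scores are known and bounded above and below, and each stage's doses are linear in $d$ new bounded covariates with a bounded conditional density. Without any continuity or Markov assumption, the minimax mean squared error, averaged over the rule's coefficients, has exact order $\{(\log n)^{H-1}/n\}^{d/(d+k)}$. With $s>0$ derivatives in the doses, it has exact order $n^{-(2s+dH)/(2s+dH+kH)}$. For each such distribution with a nondegenerate outcome, Wald intervals at the corresponding rate are valid for Lebesgue-almost every rule. For one stage, balancing weights attain the same error bound without the propensity score if the outcome regression lies in a reproducing kernel Hilbert space with a bounded kernel. Finally, suppose there are two continuous derivatives in the doses and $d>k$. For almost every price of the dose at which the best linear rule is interior, we learn that rule with regret $O_{\mathbb P}(n^{-(d+2)/(d+k+4)})$. This is faster than $n^{-1/2}$ for every fixed $H$.

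## 1 Introduction

Dosing formulas and personalized prices are deterministic: they map each individual's characteristics to one point of a continuum. The mean outcome under such a rule, called its value, is hard to estimate because no sampled individual receives exactly the prescribed dose. The usual remedy is to borrow outcomes from nearby doses. With two derivatives in a scalar dose, this gives a mean squared error (MSE) of order $n^{-4/5}$ (Kallus and Zhou, 2018). Over $H$ stages without a Markov assumption, the rate deteriorates to $n^{-4/(4+H)}$ (Kallus and Uehara, 2020).

Sengupta and Imai (2026) obtain a much stronger conclusion for one stage. They assume that the outcome regression is $\phi(x)^\top\beta(a)$, with a known finite basis $\phi$ and a sufficiently continuous $\beta$. Their balancing estimator is then root-$n$ consistent even for a deterministic rule, provided that the prescribed dose has a bounded density across individuals. This raises the question of how much of the gain comes from the model, and how much from the fact that a personalized rule spreads out its doses.

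In this paper, we show that the spread alone yields most of the gain for almost every rule. We consider rules that are linear, at each stage, in $d$ newly measured covariates with a bounded conditional density. The value, viewed as a function of the rule's coefficients, is then a Radon transform. It is therefore smooth even if the outcome is nowhere continuous in the dose. Each covariate contributes half a derivative, and it does so separately at every stage.

The table gives the resulting MSE for scalar doses, bounded outcomes, and known propensity scores satisfying strong positivity.

| Regularity in the doses | One fixed rule, worst case | Average over linear rules (Theorem 3.1) |
|---|---|---|
| None | Not identified | $\{(\log n)^{H-1}/n\}^{d/(d+1)}$ |
| Two derivatives | $n^{-4/(4+H)}$ | $n^{-(4+dH)/(4+dH+H)}$ |

Both entries in the last column are minimax, including the logarithm. Their exponents are at least $d/(d+1)$ at every horizon. With five covariates per stage and no continuity, the rate is already better than $n^{-4/5}$.

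We add three results in this setting.

- For each distribution with a nondegenerate outcome, Wald intervals are valid for almost every individual rule. We also bound the Hausdorff dimension of the exceptions.
- For one stage, kernel balancing removes the need for the propensity score when the outcome regression lies in a reproducing kernel Hilbert space (RKHS) with a bounded kernel. For almost every linear rule, this addresses two extensions proposed by Sengupta and Imai: RKHS outcome models and multidimensional doses.
- Optimal rules are typically not exceptional. Under two continuous derivatives and with more covariates than doses per stage, an interior optimum can be learned with regret $o_{\mathbb P}(n^{-1/2})$ for almost every price of the dose.

### Related literature

One line of work obtains parametric rates for deterministic rules from a model. Demirer et al. (2019) take the form of the dose dependence to be known, while Sengupta and Imai (2026) take the covariate basis to be known.

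A second line relies on smoothness. Chen, Zeng and Kosorok (2016) and Kallus and Zhou (2018) localize around the prescribed dose. Kallus and Uehara (2020) extend this approach to several stages and restore the rate $n^{-4/5}$ under a Markov assumption. Mou et al. (2023) give optimal rates over RKHS balls, and Chen and Gao (2025) do so for integrals over a given submanifold. Such lower bounds fix the rule and then choose a difficult outcome regression. Our results show that a single distribution cannot be that difficult for many rules at once. Krishnamurthy et al. (2020) avoid continuity by changing the target to a randomized rule, whereas our target remains deterministic. Wang, Blanchet and Glynn (2026) derive fast regret for continuous actions from growth and regularity conditions.

Our tools are classical. The Radon transform is known to gain derivatives in $L^2$ (Natterer, 1986). The same fact makes random coefficient models ill-posed (Hoderlein, Klemelä and Mammen, 2010). Our dimension bound follows the method of Falconer (1982) and Peres and Schlag (2000). Our kernels are of hyperbolic cross type (Dũng, Temlyakov and Ullrich, 2018). The use of Sard's theorem to obtain nondegenerate optima follows Spingarn and Rockafellar (1979). To our knowledge, the rates for evaluating and learning dose rules derived below are new.

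## 2 The proposed methodology

### 2.1 Set up

For each unit we observe $(X_1,A_1,\dots,X_H,A_H,Y)$. Here $X_t$ contains the covariates measured at stage $t$, $A_t\in[0,1]^k$ is the dose, and $Y$ is the outcome. Write $S_t=(X_1,A_1,\dots,A_{t-1},X_t)$ for the history.

**Assumption 2.1 (Sampling and unconfoundedness).** The $n$ units are i.i.d. Each is generated by measurable kernels for $X_t$ given $(S_{t-1},A_{t-1})$, for $A_t$ given $S_t$, and for $Y$ given $(S_H,A_H)$. An intervention on the doses leaves the other kernels unchanged.

The value of a rule $\pi$ is the mean of $Y$ when $A_t=\pi_t(S_t)$ for all $t$. This is the g-formula of Robins (1986). Gill and Robins (2001) discuss the role of continuity in its identification.

**Assumption 2.2 (Strong positivity and boundedness).** For a constant $C_0\ge1$, we have $|Y|\le C_0$, and $A_t$ has a conditional density $e_t(a,S_t)\in[C_0^{-1},C_0]$ on $[0,1]^k$.

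**Assumption 2.3 (Continuous covariates).** Each $X_t$ has a subvector $Z_t\in[0,1]^d$, with $d\ge1$, whose conditional density given $(S_{t-1},A_{t-1})$ is at most $C_0$.

Assumption 2.3 takes the place of continuity in the dose. The density need not be smooth or positive. The remaining covariates are unrestricted.

We consider the rules
$$
\pi_{\vartheta,t}(S_t)=g_t(S_t)+b_t+\theta_tZ_t,\qquad b_t\in\mathbb R^k,\quad \theta_t\in\mathbb R^{k\times d}, \tag{2.1}
$$
where the $g_t$ are arbitrary known measurable functions. The coefficient $\vartheta=(b,\theta)$ ranges over a nonempty bounded open set $\mathcal U$, and $\mu(\vartheta)$ denotes the value.

The rules must stay within the dose range. Specifically, we fix a measurable cutoff $\chi:\mathbb R^k\to[0,1]$ that vanishes outside $[0,1]^k$. We require $\chi(\pi_{\vartheta,t}(S_t))=1$ for all $\vartheta\in\mathcal U$ and all histories. When no smoothness is assumed, $\chi$ can be the indicator of $[0,1]^k$.

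Define
$$
\Gamma=\prod_{t=1}^H\frac{\chi(A_t)}{e_t(A_t,S_t)},\qquad U_t=A_t-g_t(S_t),
$$
and let $F(u,z)$ be the density of the signed measure $B\mapsto\mathbb E[Y\Gamma\,\mathbb I\{(U,Z)\in B\}]$. Lemma A.1 shows that $F$ exists, is bounded, and has bounded support.

**Assumption 2.4 (Optional smoothness of order $s\ge0$).** If $s>0$, then $\int\|F(\cdot,z)\|_{(s)}^2\,dz\le L^2$, where $\|\cdot\|_{(s)}$ is the $L^2$ Sobolev norm of order $s$ on $\mathbb R^{kH}$. If $s=0$, nothing is assumed.

The next condition is used only in Section 5.

**Assumption 2.5 (Two derivatives in the doses).**

(a) The cutoff $\chi$ is smooth, and $g_t$ does not depend on earlier doses.

(b) $X_t=(Z_t,X_t')$ has a conditional density $p_t$ with respect to the product of Lebesgue measure and a probability measure $\nu_t$.

(c) The functions $p_t$ and $m=\mathbb E[Y\mid S_H,A_H]$ are twice continuously differentiable in the doses. They and these derivatives are uniformly bounded.

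Under Assumption 2.5, set $\Phi(a,x)=m\prod_t\chi(a_t)p_t$ and $\nu=\bigotimes_t\nu_t$. Then $F(u,z)=\int\Phi(g(x)+u,x)\,\nu(dx')$, so Assumption 2.4 holds with $s=2$.

Throughout, $H$, $k$, $d$ and $s$ are fixed. The constants $c$ and $C$ may depend on them, on $C_0$ and $L$, and on the family (2.1).

### 2.2 Characterizing the smoothness of the value

For any $(b,\theta)$, let $V(b,\theta)$ be the mean of $Y\prod_t\chi(A_t)$ under the rule (2.1). A trajectory contributes zero once a dose leaves $[0,1]^k$. Thus $V=\mu$ on $\mathcal U$.

Let $\mathcal FV(\omega,\theta)=\int e^{-i\omega^\top b}V(b,\theta)\,db$, where $\omega=(\omega_1,\dots,\omega_H)\in(\mathbb R^k)^H$. Put $\langle\omega_t\rangle=\max(1,|\omega_t|)$ and $\langle\omega\rangle=\max_t\langle\omega_t\rangle$, and define
$$
q_{s,\alpha}(\omega)=\langle\omega\rangle^{2s}\prod_{t=1}^H\langle\omega_t\rangle^{\alpha}.
$$

**Proposition 2.1 (Covariates smooth the value).** Under Assumptions 2.1–2.4, for every bounded measurable set $\Theta$ of slopes,
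$$
\int_\Theta\int q_{s,d}(\omega)\,|\mathcal FV(\omega,\theta)|^2\,d\omega\,d\theta\le C_\Theta .
$$

To see why, take one stage and suppose that the outcome oscillates rapidly in the dose. Individuals with different $Z$ receive different doses, so their oscillations cancel unless they are aligned with the rule. They can be aligned with only a small fraction of the slopes at once. The cancellation recurs at every stage, which produces the product in $q_{s,d}$.

### 2.3 Choice of weights

We retain the frequencies at which Proposition 2.1 allows the value to be large. Let
$$
\Omega_W=\{\omega:q_{s,d}(\omega)\le W\},\qquad K_W(u)=(2\pi)^{-kH}\int_{\Omega_W}\cos(\omega^\top u)\,d\omega .
$$
Take $W_n$ to be the largest power of two with $W_n|\Omega_{W_n}|\le n$. Our weighting estimator is
$$
\hat\mu(\vartheta)=\frac1n\sum_{i=1}^nY_i\,\Gamma_i\,K_{W_n}\Big(\big(A_{it}-\pi_{\vartheta,t}(S_{it})\big)_{t\le H}\Big). \tag{2.2}
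$$
The kernel takes both signs and, for $H>1$, is not a product over stages. The choice $s=0$ is always valid, and its tuning depends only on $n$, $H$, $k$ and $d$.

## 3 Asymptotic inference

In this section the propensity scores are known, as in a sequentially randomized trial or a logged bandit experiment. Define
$$
r_n=\begin{cases}\{(\log n)^{H-1}/n\}^{d/(d+k)},&s=0,\\[2pt] n^{-(2s+dH)/(2s+dH+kH)},&s>0.\end{cases}
$$

### 3.1 The minimax rate

**Theorem 3.1 (Minimax rate).** Let $\mathcal P_s$ be the class of models satisfying Assumptions 2.1–2.4 with given $C_0\ge1$ and $L>0$. Then
$$
\inf_{\tilde\mu}\ \sup_{P\in\mathcal P_s}\ \int_{\mathcal U}\mathbb E_P\{\tilde\mu(\vartheta)-\mu(\vartheta)\}^2\,d\vartheta\ \asymp\ r_n .
$$
The infimum is over all estimators, and (2.2) attains the rate.

The averaging over rules is essential. For a fixed rule and $s=0$, one can change the outcome exactly at the prescribed doses without changing the law of the data. With two derivatives, a bump of height $h^2$ and width $h$ around those doses is undetectable when $nh^{4+kH}$ is small. Theorem 3.1 shows that such perturbations affect few rules.

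### 3.2 Asymptotic normality

We next fix the distribution and consider individual rules. Let $\hat\sigma_n^2(\vartheta)$ be the sample variance of the summands in (2.2), divided by $n$.

**Theorem 3.2 (Normality for almost every rule).** Fix a model satisfying Assumptions 2.1–2.4 and $\mathbb E[Y^2\mid S_H,A_H]\ge C_0^{-1}$. For Lebesgue-almost every $\vartheta\in\mathcal U$,
$$
\frac{\hat\mu(\vartheta)-\mu(\vartheta)}{\hat\sigma_n(\vartheta)}\ \xrightarrow{d}\ \mathcal N(0,1),
$$
and $cr_n\le\hat\sigma_n^2(\vartheta)\le Cr_n$ with probability tending to one.

Wald intervals therefore need neither undersmoothing nor a bias correction. The theorem also applies, with probability one, to a rule fitted on a fixed independent dataset whenever the fitted coefficients have a density on $\mathcal U$.

### 3.3 Size of the exceptional set

Accepting a slower rate makes the set of exceptional slopes much smaller.

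**Theorem 3.3 (Exceptional slopes).** Under the conditions of Theorem 3.2, let $0<\alpha<d$, and replace $d$ by $\alpha$ in the definitions of $\Omega_W$ and $r_n$. There is a set of slopes of Hausdorff dimension at most $kdH-(d-\alpha)$ such that, for every $\theta$ outside it, the conclusions of Theorem 3.2 hold for almost every $b$ with $(b,\theta)\in\mathcal U$.

For a single scalar dose, the dimension is at most $\alpha$. Letting $\alpha\downarrow0$, the slopes for which no choice of $\alpha$ gives these conclusions form a set of dimension zero.

## 4 Unknown propensity scores

For any $H$, the propensity scores in (2.2) may be estimated. For $H=1$, they can be avoided by balancing. The function
$$
f_\vartheta(a,x)=\chi(a)K_{W_n}(a-\pi_\vartheta(x))
$$
is a signed counterfactual weight in the sense of Sengupta and Imai (2026). Given a separable RKHS $\mathcal H$ of functions of $(a,x)$ with a bounded measurable kernel, define
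$$
I(w)=\sup_{\|h\|_{\mathcal H}\le1}\Big|\frac1n\sum_{i=1}^n\Big\{w_ih(A_i,X_i)-\int h(a,X_i)f_\vartheta(a,X_i)\,da\Big\}\Big| .
$$
Let $\hat w$ minimize $I(w)^2+\|w\|^2/n^2$, and put $\hat\mu_{\rm bal}(\vartheta)=n^{-1}\sum_i\hat w_iY_i$. This program, and its analysis by comparison with inverse probability weights, are standard (Kallus, 2020; Hirshberg, Maleki and Zubizarreta, 2019). The improved rate comes from the target $f_\vartheta$.

**Theorem 4.1 (Observational studies).** Suppose that Assumptions 2.1–2.4 hold.

(a) Let $\hat e_t\ge C_0^{-1}$ be fitted on an independent sample and used in (2.2). The MSE integrated over $\mathcal U$ is at most $C\{r_n+\mathbb E(\prod_te_t/\hat e_t-1)^2\}$.

(b) If $H=1$ and $m\in\mathcal H$, the integrated MSE of $\hat\mu_{\rm bal}$ is at most $C(1+\|m\|_{\mathcal H}^2)r_n$, where $C$ also depends on the bound for the kernel.

(c) Suppose that $H=1$, $X=Z$, $g$ is constant and $\chi$ is smooth. Let $\mathcal H$ be the Sobolev space of order $s>(k+d)/2$ on $[0,1]^{k+d}$. Over models satisfying Assumptions 2.1–2.3 and $\|m\|_{\mathcal H}\le1$, the minimax integrated MSE has order $r_n$, whether or not the propensity score is known.

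Part (a) allows any propensity estimator whose squared error is $O(r_n)$. Part (b) asks nothing of the propensity score beyond Assumption 2.2.

## 5 Learning the optimal rule

The optimal rule depends on the distribution, so it could conceivably always be exceptional. We now show that this does not happen under two derivatives.

Let $\tilde Z_t=(1,Z_t^\top)^\top$. For prices $\lambda_t\in\mathbb R^{k\times(d+1)}$, define the net outcome
$$
Y^\lambda=Y-\sum_{t=1}^HA_t^\top\lambda_t\tilde Z_t ,
$$
and let $\mu^\lambda$ be its value. The vector $\lambda_t\tilde Z_t$ is the cost per unit of each dose. One can also view $\lambda$ as an arbitrarily small perturbation of the outcome regression, as in the notion of prevalence of Hunt, Sauer and Yorke (1992).

We maximize $\mu^\lambda$ over a compact set $\mathcal U_0\subset\mathcal U$. For a power of two $J$, let $\hat V_J$ be the estimator (2.2) with outcome $Y^\lambda$ and frequency set
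$$
\Omega'_J=\{\omega:q_{1,d}(\omega)\le J^{d+2}\}.
$$
Let $J_0$ and $J_n$ be the largest powers of two not exceeding $\log n$ and $n^{1/(d+k+4)}$, respectively.

1. Set $h=(\log n)^{-3}$. Compute (2.2) for $Y^\lambda$ with the uniform kernel on $[-h,h]^{kH}$, and maximize it over a minimal $h$-net of $\mathcal U_0$.
2. For $J=J_0,2J_0,\dots,J_n$, move to a maximizer of $\hat V_J$ in the closed ball of radius $1/(2J)$ around the current point.
3. Return a point $\hat\vartheta$ of $\mathcal U_0$ nearest to the last iterate.

**Theorem 5.1 (Regret for almost every price).** Fix a model satisfying Assumptions 2.1–2.3 and 2.5, with known propensity scores and $d>k$. Consider the prices for which all maximizers of $\mu^\lambda$ over $\mathcal U_0$ are interior. For Lebesgue-almost every such $\lambda$, the maximizer $\vartheta^*$ is unique and
$$
|\hat\vartheta-\vartheta^*|^2+\big\{\mu^\lambda(\vartheta^*)-\mu^\lambda(\hat\vartheta)\big\}=O_{\mathbb P}\big(n^{-(d+2)/(d+k+4)}\big).
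$$

The exponent exceeds $1/2$, tends to one as $d$ grows, and does not involve $H$. No concavity or margin condition is assumed. By comparison, bounding regret through the uniform error of the usual kernel estimator gives $n^{-2/(4+kH)}$, up to logarithms.

## 6 Conclusion

A rule that depends on continuous covariates averages the outcome over many doses. For almost every linear rule, this averaging supplies the smoothness that is usually assumed. It also prevents the exponent of the rate from vanishing as the number of stages grows.

The results have limits. They give no guarantee for a particular prespecified rule, and constant-dose rules can be exceptional. Rules clipped at the boundary of the dose range are not covered. Our constants can grow exponentially in $H$ and $d$, so the sample sizes at which the gains appear need empirical study. Theorem 5.1 is pointwise in the distribution and the price, and we have not proved a matching lower bound for it. Balancing over several stages also remains open.

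## Appendix A. Proofs

### A.1 Auxiliary lemmas

Write $R_\theta=(U_t-\theta_tZ_t)_{t\le H}$ and $\theta^\top\omega=(\theta_t^\top\omega_t)_{t\le H}$. The argument of the kernel in (2.2) is $R_\theta-b$. For a function of $(u,z)$, $\mathcal F$ denotes the Fourier transform in both variables.

**Lemma A.1.** Suppose that Assumptions 2.1–2.3 hold.

(a) For every $\theta$ and bounded measurable $\varphi$, we have $\mathbb E[Y\Gamma\varphi(R_\theta)]=\int V(b,\theta)\varphi(b)\,db$.

(b) For $\varphi\ge0$, we have $\mathbb E[\Gamma\varphi(R_\theta)]\le\int\varphi$. Equality holds if $\varphi$ vanishes outside $\{b:(b,\theta)\in\mathcal U\}$.

(c) The density $F$ exists, has bounded support, and satisfies $|F|\le C_0^{H+1}$.

*Proof.* Write the expectation in (a) as an iterated integral. The factor $\Gamma$ replaces each $e_t\,da_t$ by $\chi(a_t)\,da_t$. In the $t$th dose integral, substitute $b_t=a_t-g_t-\theta_tz_t$. This is a translation, since the history is fixed in that integral. Fubini's theorem moves the $b_t$ integrals outside, and the remaining integral is $V(b,\theta)$.

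If $Y$ is replaced by one, the remaining integral lies in $[0,1]$ and equals one on $\mathcal U$. This gives (b).

For (c), take $\varphi(u,z)\ge0$ and integrate out $A_H,Z_H,A_{H-1},\dots$ in turn. Using $\chi\le1$ and Assumption 2.3, we obtain $\mathbb E[\Gamma\varphi(U,Z)]\le C_0^H\int\varphi$. Finally, each $g_t$ is bounded because the rules in $\mathcal U$ stay within the dose range. ∎

**Lemma A.2.** Let $0<\alpha\le d$. Let $\Pi$ be a measure on a bounded set of slopes that gives mass at most $Cr^{kdH-d+\alpha}$ to each ball of radius $r\le1$. Let $F'$ be bounded, with bounded support contained in $\mathbb R^{kH}\times[0,1]^{dH}$. Then, for every $\omega$,
$$
\int|\mathcal FF'(\omega,-\theta^\top\omega)|^2\,\Pi(d\theta)\le C\prod_t\langle\omega_t\rangle^{-\alpha}\int|\mathcal FF'(\omega,\xi)|^2\,d\xi .
$$

*Proof.* Multiplying $F'$ by a smooth compactly supported function of $z$ that equals one on $[0,1]^{dH}$ does not change it. Hence $\mathcal FF'(\omega,\cdot)=\mathcal FF'(\omega,\cdot)*\kappa$ for a fixed Schwartz function $\kappa$. By Cauchy–Schwarz,
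$$
|\mathcal FF'(\omega,-\theta^\top\omega)|^2\le\|\kappa\|_1\int|\mathcal FF'(\omega,\xi)|^2\,|\kappa(-\theta^\top\omega-\xi)|\,d\xi .
$$
Since $\kappa$ decays rapidly, it suffices to show that $\Pi(E)\le C\prod_t\langle\omega_t\rangle^{-\alpha}$ uniformly in $\xi$, where $E=\{\theta\in\operatorname{supp}\Pi:|\theta^\top\omega-\xi|\le1\}$.

Put $r=1/\langle\omega\rangle$. The $r$-neighborhood of $E$ lies in a fixed bounded set, and its points satisfy $|\theta_t^\top\omega_t-\xi_t|\le2$ for every $t$. Rotating each $\omega_t$ onto a coordinate axis shows that this neighborhood has volume at most $C\prod_t\langle\omega_t\rangle^{-d}$. Thus $E$ is covered by $Cr^{-kdH}\prod_t\langle\omega_t\rangle^{-d}$ balls of radius $r$, and
$$
\Pi(E)\le C\langle\omega\rangle^{d-\alpha}\prod_t\langle\omega_t\rangle^{-d}\le C\prod_t\langle\omega_t\rangle^{-\alpha}.\qquad∎
$$

**Lemma A.3.** Let $\alpha>0$ and $\Omega=\{q_{s,\alpha}\le W\}$, with $W\to\infty$.

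(a) If $s=0$, then $|\Omega|\asymp W^{k/\alpha}(\log W)^{H-1}$. If $s>0$, then $|\Omega|\asymp W^{kH/(2s+\alpha H)}$.

(b) For each fixed $v$, we have $|\Omega\cap(\Omega+v)|/|\Omega|\to1$.

(c) If $d>k$, then $\int_{\Omega'_J}\langle\omega\rangle^{2l}\,d\omega\le CJ^{2l+k}$ for each integer $l\ge1$.

*Proof.* Index the shells $\{2^{j_t}\le\langle\omega_t\rangle<2^{j_t+1}\text{ for all }t\}$ by $j\in\{0,1,\dots\}^H$. Put $|j|=\sum_tj_t$ and $\bar j=\max_tj_t$. A shell has volume of order $2^{k|j|}$, and $q_{s,\alpha}\asymp2^{2s\bar j+\alpha|j|}$ on it.

For $s=0$, part (a) follows because the number of indices with $|j|=l$ has order $(l+1)^{H-1}$. For $s>0$, write $j_t=\bar j-i_t$. A shell that meets $\Omega$ satisfies $(2s+\alpha H)\bar j\le\log_2W+\alpha|i|$. Summing the volumes over $\bar j$ gives at most
$$
CW^{kH/(2s+\alpha H)}\,2^{-2sk|i|/(2s+\alpha H)},
$$
which is summable over $i$. An inscribed cube gives the lower bound.

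For (b), every line parallel to a coordinate axis meets $\Omega$ in an interval. It therefore suffices to show that the projection of $\Omega$ along each axis has measure $o(|\Omega|)$. For an axis belonging to stage $t$, a shell projects to a set of measure at most $C2^{k|j|-j_t}$. The shells with $j_t>l$ contribute at most $C2^{-l}|\Omega|$. For fixed $l$, the others contribute at most a constant times the volume in (a) for $H-1$ stages, read as one if $H=1$. That volume is $o(|\Omega|)$. Now let $l\to\infty$.

For (c), note that $\langle\omega\rangle\le J$ on $\Omega'_J$, so it suffices to take $l=1$. Put $i=|j|-\bar j$. A shell meeting $\Omega'_J$ satisfies $(d+2)\bar j+di\le(d+2)\log_2J$ and contributes at most $C2^{(k+2)\bar j+ki}$. Summing over $\bar j$ gives $CJ^{k+2}2^{-2i(d-k)/(d+2)}$. The number of choices for the remaining indices is polynomial in $i$, so the sum over $i$ converges. ∎

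In particular, $W_n^{-1}\asymp|\Omega_{W_n}|/n\asymp r_n$.

### A.2 Proof of Proposition 2.1

Lemma A.1(a) and the definition of $F$ give
$$
\mathcal FV(\omega,\theta)=\mathbb E\big[Y\Gamma e^{-i\omega^\top R_\theta}\big]=\mathcal FF(\omega,-\theta^\top\omega). \tag{A.1}
$$
For any $\Pi$ as in Lemma A.2, it follows that
$$
\iint q_{s,\alpha}(\omega)|\mathcal FV(\omega,\theta)|^2\,d\omega\,\Pi(d\theta)\le C\iint\langle\omega\rangle^{2s}|\mathcal FF(\omega,\xi)|^2\,d\xi\,d\omega\le C. \tag{A.2}
$$
The last step uses Plancherel's theorem, together with Assumption 2.4 if $s>0$ and Lemma A.1(c) if $s=0$. Take $\alpha=d$ and let $\Pi$ be Lebesgue measure on $\Theta$. ∎

### A.3 Proof of Theorem 3.1

**Upper bound.** By Lemma A.1(a), the mean of (2.2) is $V_{W_n}(\vartheta)$, where $\mathcal FV_W=\mathbb I_{\Omega_W}\mathcal FV$. Plancherel's theorem and Proposition 2.1 give
$$
\int_{\mathcal U}(V_W-\mu)^2\le C/W .
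$$
Since $|Y|$ and $\Gamma$ are bounded, Lemma A.1(b) bounds the variance at every $\vartheta$ by $C\|K_W\|_2^2/n\le C|\Omega_W|/n$. Both bounds have order $r_n$ at $W=W_n$.

**Lower bound.** We construct a prior and apply the van Trees argument (Gill and Levit, 1995).

*Step 1: a submodel.* Absorb one point of $\mathcal U$ into the functions $g_t$, so that $0\in\mathcal U$. This translates $F(\cdot,z)$ for each $z$ and so does not affect Assumption 2.4. Choose a negative power of two $\epsilon$ such that $\mathcal U$ contains all coefficients whose entries are at most $2\epsilon$ in absolute value.

Let all $Z_t$ and $A_t$ be independent and uniform, and let the other covariates be constant. Let $Y\in\{-1,1\}$ have conditional mean $m_\eta(U,Z)$. The function $m_\eta$ will be bounded by $1/2$ and will vanish unless $U\in[0,\epsilon)^{kH}$. On that region, $\Gamma=1$ and $(U,Z)$ has density one. Thus $F=m_\eta$ and
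$$
\mu_\eta(\vartheta)=\int m_\eta\big((b_t+\theta_tz_t)_{t\le H},z\big)\,dz .
$$

*Step 2: cells.* Let $J$ be a power of $2^H$. A *shape* is an index $j$ with $|j|=\log_2J$. Given a shape, partition the stage-$t$ region $[0,\epsilon)^k\times[0,1)^d$ into cubes of side $h_t=\epsilon2^{-j_t}$. A *cell* $Q$ is a product of one such cube from each stage. Each shape has order $J^{k+d}$ cells, each with volume of order $J^{-k-d}$.

Choose a function $\psi(u,z)$ that vanishes outside $[0,1)^{k+d}$ as follows.

- If $s=0$, let $\psi=1$ where the first coordinate of $u$ is below $1/2$, and $\psi=-1$ on the rest of the cube. Use all $M\asymp(\log J)^{H-1}$ shapes.
- If $s>0$, let $\psi$ be a nonzero smooth function with values in $[0,1]$ and support in the open cube. Use only the shape with equal entries, so $M=1$.

Let $\psi_Q$ be the product over stages of the copies of $\psi$ rescaled to the cubes of $Q$. These functions are orthogonal. Within a shape, their supports are disjoint. For two different shapes, consider a stage where the side lengths differ. As a function of $u_t$, the finer factor has integral zero, and the coarser factor is constant on its support.

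Put $\rho_Q(\vartheta)=\int\psi_Q((b_t+\theta_tz_t)_t,z)\,dz$. Rescaling $u_t$ and $z_t$ by the same factor leaves the slope unchanged, so
$$
\int\rho_Q^2\,db=\prod_th_t^{2d+k}N(\theta_t),\qquad N(\theta_t)=\int\Big\{\int\psi(v+\theta_tz,z)\,dz\Big\}^2dv .
$$
The function $N$ is continuous, by continuity of translation in $L^2$, and $N(0)>0$. For all sufficiently small $\theta$, the support of $\rho_Q(\cdot,\theta)$ also lies in $[-2\epsilon,2\epsilon]^{kH}$. Therefore
$$
\sum_Q\int_{\mathcal U}\rho_Q^2\ge cMJ^{k+d}J^{-2d-k}=cMJ^{-d}. \tag{A.3}
$$

*Step 3: the prior.* Let the $\eta_Q$ be independent standard normal variables, and define
$$
m_\eta=\begin{cases}\frac12\sin\big(M^{-1/2}\sum_Q\eta_Q\psi_Q\big),&s=0,\\[2pt] \tau\sum_Q\sin(\eta_Q)\psi_Q,&s>0.\end{cases}
$$
Set $\tau=1/(2\sqrt M)$ if $s=0$, and $\tau=c_0J^{-s/H}$ if $s>0$.

In the second case, the derivatives of order $l$ in $(u,z)$ are bounded by $C\tau J^{l/H}$. By interpolation, the joint Sobolev norm of order $s$ is at most $Cc_0$. For small $c_0$, every $m_\eta$ therefore defines a member of $\mathcal P_s$.

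In the first case, the argument of the sine is standard normal at every point of the region. Hence, in both cases and for every vector $v$,
$$
\mathbb E\frac{\partial m_\eta}{\partial\eta_Q}=e^{-1/2}\tau\psi_Q,\qquad \int(v^\top\nabla_\eta m_\eta)^2\le C\tau^2J^{-k-d}|v|^2. \tag{A.4}
$$

*Step 4: the Bayes risk.* Fix $\vartheta$. Let $T$ be the derivative, in the direction $v$, of the logarithm of the joint density of $\eta$ and the data. We may assume that $\tilde\mu$ is bounded. Integration by parts in $\eta$ gives
$$
\mathbb E[(\tilde\mu-\mu_\eta)T]=v^\top\mathbb E\nabla_\eta\mu_\eta .
$$
The prior score and the likelihood score are uncorrelated. By (A.4),
$$
\mathbb ET^2=|v|^2+n\,\mathbb E\int\frac{(v^\top\nabla_\eta m_\eta)^2}{1-m_\eta^2}\le(1+Cn\tau^2J^{-k-d})|v|^2 .
$$
Take $v_Q=\rho_Q(\vartheta)$, apply Cauchy–Schwarz, and integrate over $\vartheta$. By (A.3) and (A.4),
$$
\int_{\mathcal U}\mathbb E(\tilde\mu-\mu_\eta)^2\ge\frac{c\tau^2MJ^{-d}}{1+Cn\tau^2J^{-k-d}} .
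$$
Choose $J$ so that $n\tau^2\asymp J^{k+d}$. If $s=0$, then $J^{k+d}\asymp n/(\log n)^{H-1}$, and the bound has order $J^{-d}\asymp r_n$. If $s>0$, then $J^{k+d+2s/H}\asymp n$, and the bound has order $J^{-d-2s/H}\asymp r_n$. ∎

### A.4 Proof of Theorems 3.2 and 3.3

Let $0<\alpha\le d$, where $\alpha=d$ corresponds to Theorem 3.2. Define
$$
\mathcal E(\theta)=\int q_{s,\alpha}(\omega)|\mathcal FV(\omega,\theta)|^2\,d\omega .
$$
By (A.1) and Fatou's lemma, $\mathcal E$ is lower semicontinuous, so $\{\mathcal E=\infty\}$ is a Borel set. For $\alpha=d$, Proposition 2.1 shows that it is Lebesgue null.

For $\alpha<d$, we use Frostman's lemma (Mattila, 1995, Theorem 8.8). It states that a Borel set with positive $\delta$-dimensional Hausdorff measure carries a nonzero compactly supported measure giving mass at most $r^\delta$ to each ball of radius $r$. With $\delta=kdH-d+\alpha$, such a measure on $\{\mathcal E=\infty\}$ would contradict (A.2). The set therefore has dimension at most $kdH-d+\alpha$.

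Fix $\theta$ with $\mathcal E(\theta)<\infty$. Summing over powers of two, Plancherel's theorem gives
$$
\sum_WW\int\{V_W(b,\theta)-V(b,\theta)\}^2\,db\le C\mathcal E(\theta).
$$
For almost every $b$ with $(b,\theta)\in\mathcal U$, the bias is thus $o(W_n^{-1/2})=o(r_n^{1/2})$. Fix such a $b$.

Write $K=K_{W_n}$, $\Omega=\Omega_{W_n}$ and $\zeta=Y\Gamma K(R_\theta-b)$. The probability density $K^2/\|K\|_2^2$ has characteristic function $|\Omega\cap(\Omega+v)|/|\Omega|$. By Lemma A.3(b), it converges weakly to the point mass at zero.

Because $\mathcal U$ is open, there is an $\epsilon>0$ such that $|R_\theta-b|\le\epsilon$ implies $(R_\theta,\theta)\in\mathcal U$, and hence $\Gamma\ge C_0^{-H}$. Lemma A.1(b) and the lower bound on $\mathbb E[Y^2\mid S_H,A_H]$ then give, for large $n$,
$$
\mathbb E\zeta^2\ge c\int_{|u|\le\epsilon}K^2(u)\,du\ge c|\Omega| .
$$
We also have $\mathbb E\zeta^2\le C|\Omega|$ and $\mathbb E\zeta\to\mu(\vartheta)$. Thus $\operatorname{Var}\zeta\asymp|\Omega|\asymp nr_n$.

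Finally, $|\zeta|\le C|\Omega|$ and $|\Omega|/n\to0$, so Lindeberg's condition holds. Moreover, $\mathbb E\zeta^4/n\le C|\Omega|^3/n=o(|\Omega|^2)$, so the ratio of the sample variance to $\operatorname{Var}\zeta$ tends to one in probability. Slutsky's theorem completes the proof. ∎

### A.5 Proof of Theorem 4.1

**Part (a).** Condition on the $\hat e_t$, and put $\Delta=\prod_te_t/\hat e_t-1$. This variable is bounded, so the variance bound of Section A.3 still holds. By Cauchy–Schwarz and Lemma A.1(b),
$$
|\mathbb E[Y\Delta\Gamma\varphi(R_\theta)]|\le C(\mathbb E\Delta^2)^{1/2}\|\varphi\|_2 .
$$
This linear functional of $\varphi$ is therefore represented by a function of $b$ with squared $L^2$ norm at most $C\mathbb E\Delta^2$. The additional bias is the convolution of that function with $K_{W_n}$. This convolution is an orthogonal projection in $L^2$, which proves (a).

**Part (b).** Let $w_i^\circ=f_\vartheta(A_i,X_i)/e_1(A_i,X_i)$. Then $\mathbb E(w_i^\circ)^2\le C_0\|K_{W_n}\|_2^2\le Cnr_n$. The quantity $I(w^\circ)$ is the norm of an average of i.i.d. centered elements of $\mathcal H$, each with second moment at most $C\mathbb E(w_i^\circ)^2$. The optimality of $\hat w$ gives
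$$
\mathbb E\big[I(\hat w)^2+\|\hat w\|^2/n^2\big]\le Cr_n .
$$
The difference $\hat\mu_{\rm bal}-V_{W_n}$ is a sum of three terms.

- The imbalance of $m$ is at most $\|m\|_{\mathcal H}I(\hat w)$.
- The noise $n^{-1}\sum_i\hat w_i\{Y_i-m(A_i,X_i)\}$ has conditional mean zero and conditional variance at most $C_0^2\|\hat w\|^2/n^2$.
- The centered average of $\int m(a,X_i)f_\vartheta(a,X_i)\,da$ has variance at most $C_0^2\|K_{W_n}\|_2^2/n$.

Adding the integrated squared bias from Section A.3 proves (b).

**Part (c).** Here $F(u,z)=p_1(z)\chi(g+u)m(g+u,z)$, where $p_1\le C_0$ is the density of $Z$. Extending $m$ to a Sobolev function on $\mathbb R^{k+d}$ shows that Assumption 2.4 holds with a constant $L$. The kernel of $\mathcal H$ is bounded because $s>(k+d)/2$, so (b) gives the upper bound.

The regressions in Section A.3 are fixed affine reparametrizations of functions with joint Sobolev norm at most $Cc_0$. For small $c_0$ they lie in the unit ball of $\mathcal H$. They all share one known propensity score, so the lower bound applies. ∎

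### A.6 Proof of Theorem 5.1

Under Assumption 2.5,
$$
V(b,\theta)=\iint\Phi\big((g_t(x)+b_t+\theta_tz_t)_{t\le H},x\big)\,dz\,\nu(dx').
$$
Hence $V$ is twice continuously differentiable, with bounded derivatives. The same holds when $Y$ is replaced by $Y^\lambda$ or by an entry of $A_t\tilde Z_t^\top$. Define $V_J$ by $\mathcal FV_J=\mathbb I_{\Omega'_J}\mathcal FV$, and let $D=kH(d+1)$. Below, $J$ ranges over powers of two.

We use the Sobolev inequality, rescaled to a ball $B\subset\mathbb R^D$ of radius $1/J$:
$$
\sup_B|\varphi|^2\le C\sum_{l=0}^DJ^{-2l}\frac1{|B|}\int_B|\nabla^l\varphi|^2 . \tag{A.5}
$$

*Step 1: bias at almost every rule.* We claim that, for almost every $\vartheta\in\mathcal U$, as $J\to\infty$,
$$
|\nabla V_J(\vartheta)-\nabla V(\vartheta)|=o(J^{-(d+2)/2}),\qquad \sup_{B(\vartheta,1/J)}|\nabla^2V_J-\nabla^2V(\vartheta)|\to0 . \tag{A.6}
$$
By (A.1), taking $l$ derivatives in $\vartheta$ multiplies the transform by a monomial of degree $l$ in $\omega$ and multiplies $F$ by a monomial in $z$. The latter operation preserves Assumption 2.4 with $s=2$. Lemma A.2 therefore applies to each derivative. With $L^2$ norms taken over all $b$ and a bounded set of slopes, it gives
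$$
\sum_JJ^{d+2}\|\nabla(V-V_J)\|_2^2\le C,\qquad \|\nabla^2(V-V_J)\|_2^2\le CJ^{-d},\qquad \|\nabla^lV_J\|_2^2\le CJ^{2l-5}\quad(l\ge3).
$$
These three bounds use, respectively:

- $\langle\omega\rangle^2\sum_{J:\,\omega\notin\Omega'_J}J^{d+2}\le Cq_{2,d}(\omega)$;
- $\prod_t\langle\omega_t\rangle\ge J$ outside $\Omega'_J$;
- $\langle\omega\rangle^{2l}/q_{2,d}(\omega)\le\langle\omega\rangle^{2l-5}\le J^{2l-5}$ on $\Omega'_J$.

The first bound gives the first part of (A.6). The second gives $\nabla^2V_J\to\nabla^2V$ almost everywhere. The third, together with (A.5), gives
$$
\int_{\mathcal U}J^{-2}\sup_{B(\vartheta,1/J)}|\nabla^3V_J|^2\,d\vartheta\le C/J .
$$
This is summable in $J$. The oscillation of $\nabla^2V_J$ on $B(\vartheta,1/J)$ therefore tends to zero almost everywhere, which proves the claim.

Apply the claim to $Y$ and to the finitely many entries of the matrices $A_t\tilde Z_t^\top$. By linearity, there is a single null set $\mathcal N\subset\mathcal U$ outside which (A.6) holds for every $Y^\lambda$.

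*Step 2: the optimum avoids $\mathcal N$.* Let $\vartheta_t=(b_t,\theta_t)$, and let $\mathbb E_\vartheta$ denote expectation under the rule. Then $\mu^\lambda=\mu-\lambda\cdot G$, where
$$
G_t(\vartheta)=\mathbb E_\vartheta[A_t\tilde Z_t^\top]=\mathbb E_\vartheta[g_t\tilde Z_t^\top]+\vartheta_t\,\mathbb E_\vartheta[\tilde Z_t\tilde Z_t^\top].
$$
The last two expectations depend only on $\vartheta_1,\dots,\vartheta_{t-1}$. The final matrix is invertible because $Z_t$ has a density. Hence $G$ is injective on $\mathcal U$, and its Jacobian $G'$ is block triangular and invertible.

The convex function $\lambda\mapsto\max_{\mathcal U_0}\mu^\lambda$ is differentiable almost everywhere. At such a price, all maximizers have the same value of $G$, so the maximizer $\vartheta^*$ is unique.

Define the continuously differentiable map $\Psi=(G')^{-\top}\nabla\mu$ from $\mathcal U$ to $\mathbb R^D$. Since $\nabla\mu^\lambda=(G')^\top(\Psi-\lambda)$, an interior maximizer satisfies
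$$
\Psi(\vartheta^*)=\lambda,\qquad\nabla^2\mu^\lambda(\vartheta^*)=G'(\vartheta^*)^\top\Psi'(\vartheta^*).
$$
The set $\Psi(\mathcal N)$ is null because $\Psi$ is locally Lipschitz. The critical values of $\Psi$ form a null set by Sard's theorem. For almost every price under consideration, we conclude that $\vartheta^*\notin\mathcal N$ and that $\nabla^2\mu^\lambda(\vartheta^*)\preceq-2\gamma I$ for some $\gamma>0$. Fix such a price. From now on $V$ refers to $Y^\lambda$, and constants may depend on $\lambda$.

*Step 3: stochastic error.* A derivative of order $l$ in $\vartheta$ of the kernel in (2.2) is a derivative of order $l$ of the kernel times a bounded monomial in $Z$. Lemmas A.1(b) and A.3(c) give, at every $\vartheta$,
$$
\mathbb E|\nabla^l(\hat V_J-V_J)|^2\le CJ^{2l+k}/n,\qquad l\ge1 .
$$
We have $\sum_{J\le J_n}J^{d+k+4}/n\le C$ and $\nabla V(\vartheta^*)=0$. Combining the case $l=1$ with (A.6) yields
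$$
T_n:=\max_{J_0\le J\le J_n}J^{(d+2)/2}|\nabla\hat V_J(\vartheta^*)|=O_{\mathbb P}(1).
$$
By (A.5),
$$
\sum_{J\le J_n}\mathbb E\sup_{B(\vartheta^*,1/J)}|\nabla^2(\hat V_J-V_J)|^2\le CJ_n^{k+4}/n\to0 .
$$
Together with (A.6), this shows that, with probability tending to one,
$$
\nabla^2\hat V_J\preceq-\gamma I\quad\text{on }B(\vartheta^*,1/J),\quad\text{for all }J_0\le J\le J_n . \tag{A.7}
$$

*Step 4: the iteration.* The initial estimator has bias $O(h)$ because $V$ is Lipschitz, and its variance is $O(h^{-kH}/n)$. The net has $O(h^{-D})$ points. Chebyshev's inequality and a union bound show that the initial point has regret $O_{\mathbb P}(h)$. Since $\vartheta^*$ is the unique maximizer on a compact set and is nondegenerate, the initial point is within $O_{\mathbb P}(h^{1/2})=o_{\mathbb P}(1/J_0)$ of $\vartheta^*$.

Work on the event (A.7), and suppose that the current point at level $J$ is within $1/(2J)$ of $\vartheta^*$. The search ball then contains $\vartheta^*$ and lies in $B(\vartheta^*,1/J)$. If the new point is at distance $\delta$ from $\vartheta^*$, its optimality and (A.7) give
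$$
0\le|\nabla\hat V_J(\vartheta^*)|\,\delta-\gamma\delta^2/2,\qquad\text{so}\qquad\delta\le2\gamma^{-1}T_nJ^{-(d+2)/2}.
$$
This is at most $1/(4J)$ whenever $8T_n\le\gamma J_0^{d/2}$, an event whose probability tends to one. The hypothesis therefore holds at level $2J$, and the induction continues to $J_n$.

The last iterate lies in $\mathcal U_0$ with probability tending to one. Hence
$$
|\hat\vartheta-\vartheta^*|^2=O_{\mathbb P}(J_n^{-(d+2)})=O_{\mathbb P}\big(n^{-(d+2)/(d+k+4)}\big).
$$
The regret obeys the same bound because $\nabla V(\vartheta^*)=0$ and $\nabla^2V$ is bounded. ∎
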